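# Hypergraphon estimation error under a Matérn prior

Claude

*Autonomous unpublished manuscript*

## 1 Notation and problem setting

Fix an integer $m\ge3$ and a smoothness $\alpha>0$. We identify $[0,1)$ with the circle $\mathbb T$, write $|x-y|$ for circular distance, and put $e_q(x)=e^{2\pi i q\cdot x}$. A *rigid motion* is a rotation or a reflection of $\mathbb T$. Maps of $\mathbb T$ act on $\mathbb T^m$ coordinatewise.

A hypergraphon is a symmetric measurable function $f\colon\mathbb T^m\to[0,1]$. It generates an $m$-uniform hypergraph on $[n]$ as follows. Unobserved positions $\xi_1,\dots,\xi_n$ are drawn independently and uniformly. Then, independently for each set $\boldsymbol\omega$ of $m$ vertices,

$$\mathcal A_{\boldsymbol\omega}\sim\text{Bernoulli}(\Theta_{\boldsymbol\omega}),\qquad \Theta_{\boldsymbol\omega}=f(\xi_{\omega_1},\dots,\xi_{\omega_m}).$$

The loss of an estimator is $\delta^2(\hat f,f)=\inf_\tau\|f\circ\tau-\hat f\|_2^2$, where $\tau$ ranges over measure-preserving bijections.

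For $\alpha$-Hölder $f$ with $\alpha\le1$, Lee [2021] estimates $\Theta$ and turns the estimate into a step function, giving each vertex an interval of length $1/n$. The risk bound has an estimation term $n^{-2m\alpha/(m+2\alpha)}$ and an *agnostic* term $n^{-\alpha}$. The latter bounds the loss of the step function $f_\Theta$ built from the true $\Theta$. It dominates, it does not improve with $m$, and Remark 4 of that note regards it as unavoidable. We ask whether it is unavoidable for a *typical* hypergraphon of smoothness $\alpha$, in the following sense.

**Definition 1** (Matérn hypergraphon). Let $G_0$ be the centered real Gaussian field on $\mathbb T^m$ with covariance

$$C(x-y)=\sum_{q\in\mathbb Z^m}\lambda_qe_q(x-y),\qquad\lambda_q=(1+|q|^2)^{-\alpha-m/2}.$$

Let $G$ be the average of $G_0$ over the $m!$ permutations of its arguments. We write $\Pi_0$ for the law of $f=\frac12+G$, and $\Pi$ for this law conditioned on the positive-probability event $0\le f\le1$.

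Almost every draw from $\Pi$ is Hölder of every order below $\alpha$. We prove that, for fixed $m\ge3$ and known $\alpha$, the optimal risk averaged over $\Pi$ is, up to a power of $\log n$,

$$r_n=\begin{cases}n^{-2m\alpha/(m+2\alpha)}&0<\alpha\le m/2,\\[2pt] n^{-m^2/(m+2\alpha)}&m/2<\alpha\le m(m-1)/2,\\[2pt] n^{-1}&\alpha>m(m-1)/2.\end{cases}\tag{1}$$

So under $\Pi$ the agnostic term disappears for $\alpha\le m/2$, which includes the whole range treated by Lee. Between $m/2$ and $m(m-1)/2$, smoother hypergraphons are harder to estimate.

Throughout, $n$ is large and constants depend only on $(m,\alpha)$. "With high probability" means with probability $1-O(n^{-m-2})$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log n)^CY$ simultaneously over all free indices, with high probability when the quantities are random. Norms and inner products of finite arrays use averages rather than sums. Set

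$$\ell=\lceil n^{2\alpha/(m+2\alpha)}\rceil,\quad k=n/\ell,\quad\eta=\ell^{-1/2},\quad\nu=k^{-m/2},\quad\Lambda=1+k/\sqrt n.$$

Up to rounding, $k$ is the number of blocks in Lee's estimator. We use repeatedly that

$$k^\alpha\asymp\eta^{-m},\qquad k^\alpha n^{-m/2}\asymp\nu,\qquad n\lesssim k^m\ \text{ if }\alpha\le m(m-1)/2.\tag{2}$$

## 2 Latent position estimation

To lighten notation, in constructing and analyzing the estimators we suppose that there are $mn$ vertices, split into sets $V_1,\dots,V_m$ of size $n$. This changes only constants. Put $Y=\mathcal A-\frac12$.

### 2.1 Ordering the vertices

**Lemma 1** (Ordering and smooth features). Let $f\sim\Pi$ and $\rho_0=\lceil\log^2n\rceil$. From the data one can compute a bijection $v\colon\mathbb Z_n\to V_1$ and vectors $\hat\Gamma_i\in\mathbb C^{\rho_0}$, $i\in V_1$, such that the following hold with high probability.

(i) For a suitable origin and orientation of $\mathbb T$, the vertex $v(p)$ has cyclic rank $p+O_\prec(1)$ in $V_1$.

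(ii) There is a curve $\Gamma\colon\mathbb T\to\mathbb C^{\rho_0}$ with

$$\|\Gamma\|_{C^{\alpha+1}}\prec1,\qquad|x-y|\prec|\Gamma(x)-\Gamma(y)|,\qquad\hat\Gamma_i-\Gamma(\xi_i)\prec n^{-(m-1)/2}.$$

**Definition 2.** A real sequence $(x_p)_{p\in\mathbb Z}$ with $x_{p+n}=x_p+1$ is *regular* if $x_{p+t}-x_p-t/n\prec|t|^{1/2}/n$ for all $p,t$.

We fix one sufficiently large power of $\log n$ in this definition. The regular sequences then form a convex set containing $x^\circ_p=p/n$. By Lemmas 1 and 4, the true positions $\xi_{v(p)}$, reflected if necessary, lift to a regular sequence $x^*$. Ranks therefore locate the vertices to within $O_\prec(n^{-1/2})$. The next step improves this accuracy.

### 2.2 Calibrating the gaps

In this subsection $\alpha\le m(m-1)/2$. Let $w_0$ be the uniform distribution on $\{1,\dots,\ell\}$ and let $w=w_0*w_0$. With $\kappa=\lceil2\alpha\rceil+m$, define the difference filter

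$$\psi(t)=\sum_{j=0}^\kappa(-1)^j\binom\kappa jw(t-j\ell),\qquad\psi_a^x=\sum_t\psi(t)\,\delta_{x_{a+t}}.$$

For $p\in\mathbb Z_n$ and $\boldsymbol a=(a_2,\dots,a_m)\in\mathbb Z_n^{m-1}$, we filter the last $m-1$ modes:

$$X_{p,\boldsymbol a}=k^\alpha\sum_{t_2,\dots,t_m}\psi(t_2)\cdots\psi(t_m)\,Y_{v(p),v(a_2+t_2),\dots,v(a_m+t_m)}.$$

Let $\chi_0$ equal $0$ on $[0,\kappa+10]$, equal $1$ on $[\kappa+11,\infty)$, and be linear in between. Let $\chi(p,\boldsymbol a)$ be the product of $\chi_0(\text{cyclic distance}/\ell)$ over all pairs among $p,a_2,\dots,a_m$. For regular $x$, put

$$R_x(z)=\frac{k^{2\alpha}}{m!}\operatorname*{avg}_{\boldsymbol a}\operatorname{Cov}\big(G_0(0,\psi^x_{\boldsymbol a}),\,G_0(z,\psi^x_{\boldsymbol a})\big),$$

where $G_0(z,\psi^x_{\boldsymbol a})$ is the integral of $G_0(z,\cdot)$ against $\psi^x_{a_2}\otimes\dots\otimes\psi^x_{a_m}$. For integers $\ell\le s\le2\ell$, our statistic is

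$$S_{p,s}=\sum_{t=\ell}^{4\ell}c_{s,t}\operatorname*{avg}_{\boldsymbol a}\chi(p,\boldsymbol a)X_{p,\boldsymbol a}X_{p+t,\boldsymbol a},\qquad c_{s,t}=\frac{k\,w(t-s)}{R_{x^\circ}'(t/n)}.\tag{3}$$

We set $c_{s,t}=0$ for other $t$. Because of $\chi$, no entry of $Y$ with a repeated vertex is used.

For a deterministic sequence $x$, let $\Sigma_{p,s}(x)$ be the $\Pi_0$-expectation of (3) when each $Y_{v(p_1),\dots,v(p_m)}$ is replaced by $G(x_{p_1},\dots,x_{p_m})$. This is a known function of $x$. For an $n$-periodic sequence $u$ and $\bullet\in\{1,\infty\}$, define

$$d_\bullet(u)=k\max_{0\le t\le\ell}\|u_{\cdot+t}-u\|_\bullet,\qquad(\mathcal L_su)_p=k\sum_tw(t-s)(u_{p+t}-u_p).$$

**Lemma 2** (Linearization). We have $|c_{s,t}|\lesssim\ell^{-1}$ and $c_{s,t+1}-c_{s,t}\prec\ell^{-2}$. If $x,x'$ are regular and $u=x'-x$, then

$$\Sigma_{p,s}(x')-\Sigma_{p,s}(x)=(\mathcal L_su)_p+b_s+E_{p,s},$$

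where $b_s$ does not depend on $p$, and $\|E_{\cdot,s}\|_\bullet\prec\eta\,d_\bullet(u)+d_\infty(u)/k$ for $\bullet\in\{1,\infty\}$.

**Lemma 3** (Fluctuation). For a cyclic interval $I$ with $\ell\le|I|\le n$, let $g^I=\mathbb 1_I*w_0$. At $x=x^*$, the residuals $D_{p,s}=S_{p,s}-\Sigma_{p,s}(x)$ satisfy, for all $s$ and $I$,

$$\|D_{\cdot,s}\|_1\prec\sqrt n\,\nu,\qquad\frac1n\sum_pg^I_pD_{p,s}\prec\Lambda\nu\sqrt{|I|/n}.\tag{4}$$

We let $\hat x$ be any regular sequence that satisfies (4) and for which some curve $\tilde\Gamma$ satisfies

$$\|\tilde\Gamma\|_{C^{\alpha+1}}\prec1,\qquad\hat\Gamma_{v(p)}-\tilde\Gamma(\hat x_p)\prec n^{-(m-1)/2}.\tag{5}$$

The powers of $\log n$ are those supplied by Lemmas 1 and 3, so $x^*$ is feasible with high probability. If no sequence is feasible, or if $\alpha>m(m-1)/2$, we take $\hat x=x^\circ$.

**Theorem 2.1** (Latent positions). Let $m\ge3$, $\alpha>0$ and $f\sim\Pi$. There is an estimator $\hat\xi$ such that, with high probability, some rigid motion $T$ satisfies

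$$\max_i|\hat\xi_i-T\xi_i|\le\varepsilon_n(\log n)^C,\qquad\varepsilon_n=\begin{cases}k^{-1}&\alpha\le1,\\k^{-\min(\alpha,m/2)}&1<\alpha\le m(m-1)/2,\\n^{-1/2}&\alpha>m(m-1)/2.\end{cases}$$

If $m\ge4$ and $\alpha<m/2$, the bound improves to $\varepsilon_nn^{-c}$ for some $c>0$.

**Remark 1.** For $\alpha<m(m-1)/2$ the error is polynomially smaller than $n^{-1/2}$. The fine oscillations of a stationary field decorrelate at the same speed everywhere, so correlations between nearby vertices measure the gaps between them.

The idea of reading a deformation from local second-order statistics comes from the literature on deformed stationary fields; see Clerc and Mallat [2003], Anderes and Stein [2008], and Anderes and Chatterjee [2009]. Higher-order differences are used as in Istas and Lang [1997]. In those works the field is observed at known sites. Here the observations are binary and even the order of the sites is unknown.

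## 3 Hypergraphon estimation

Shift $\hat x$ so that $\hat x_0=0$, and round it to multiples of $n^{-m}$. Consider the tuples $(p_1,\dots,p_m)\in[n]^m$ with $p_j\equiv j\pmod m$. On these tuples, fit $Y_{v(p_1),\dots,v(p_m)}$ by least squares with $\hat G(\hat x_{p_1},\dots,\hat x_{p_m})$, where $\hat G$ is a trigonometric polynomial of degree at most $k$ in each variable. Let $\hat f$ be $\frac12+\hat G$, symmetrized and clipped to $[0,1]$.

**Theorem 3.1** (Mean square error of Matérn hypergraphon). Let $m\ge3$, $\alpha>0$ and $f\sim\Pi$. With $r_n$ as in (1) and $T$ ranging over rigid motions,

$$\mathbb E\,\delta^2(\hat f,f)\le\mathbb E\min_T\|f\circ T-\hat f\|_2^2\le C\,r_n(\log n)^C.$$

If $m\ge4$ and $\alpha<m/2$, the logarithmic factor can be dropped. In all cases, for $\Pi$-almost every fixed $f$, we have $\mathbb E[\delta^2(\hat f,f)\mid f]\le r_n(\log n)^C$ for all $n\ge n_0(f)$.

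**Theorem 3.2** (Lower bound). Let $m\ge3$, $\alpha>0$ and $f\sim\Pi$. There is $c>0$ such that, for large $n$, every estimator satisfies $\mathbb E\,\delta^2(\hat f,f)\ge c\,r_n$.

**Remark 2.** For $\frac m{2m-2}<\alpha<\frac{m(m-1)}2$, the rate $r_n$ is polynomially smaller than $1/n$. In this range $\hat f$ beats the noiseless step function $f_\Theta$. Indeed, $\delta(f_\Theta,f)\ge|\int f_\Theta-\int f|$, and $\int f_\Theta$ is a multiple of a non-degenerate U-statistic, with variance of order $1/n$.

The rate is also below the minimax risk over a Hölder ball, which is at least $c/n$ (Section 4.6). For example, at $m=3$ and $\alpha=1$, the worst-case rate is $n^{-1}$ and $r_n=n^{-6/5}$.

**Remark 3.** The rate is not monotone in $\alpha$. It is fastest at $\alpha=m/2$, where it equals $n^{-m/2}$. Intuitively, about $k^m$ Fourier coefficients of $G$ are visible above the noise, and they reveal a smooth warp of the circle once its size exceeds $k^{-m/2}$. A smoother field has fewer visible coefficients. At $\alpha=m(m-1)/2$ we have $k^m\asymp n$, and the coefficients say no more about the warp than the ranks do.

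**Remark 4.** The agnostic error was introduced for $m=2$ by Klopp et al. [2017], who conjectured that the loss it causes for Hölder graphons is unavoidable. That conjecture concerns the worst case, and we do not address it.

Rates for the probability tensor are due to Gao et al. [2015] for $m=2$, and to Balasubramanian [2021], Lee [2021] and Lee and Wang [2021] for general $m$. The last paper meets the threshold $m(m-1)/2$ as the point where its clustering rate takes over. Tensor losses do not see a warp of the positions, so they have no analogue of the middle regime of (1).

Gaussian process priors for exchangeable arrays were proposed by Lloyd et al. [2012]. We know of no earlier determination of the risk in $\delta$ under such a prior. Our estimator uses $\alpha$ and the covariance in Definition 1, and we make no claim about its running time.

## 4 Proofs

In Sections 4.1–4.5 we work under $\Pi_0$, which suffices because $\Pi\le C\,\Pi_0$. Write $Y_{\boldsymbol\omega}=G(\xi_{\boldsymbol\omega})+Z_{\boldsymbol\omega}$. On the event $\|G\|_\infty>\frac12$, and on tuples with a repeated vertex, we define $Y$ by setting $Z=0$. Given $(G,\boldsymbol\xi)$, the entries of $Z$ are centered, bounded by one, and independent up to symmetry.

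For $\rho=2,4,8,\dots$, let $G_\rho$ be the part of $G$ with frequencies $\rho/2<|q|_\infty\le\rho$, and let $G_1$ be the part with $|q|_\infty\le1$. These pieces are independent.

### 4.1 Proof of Lemma 1

*Step 1: separation.* Let $g_q$ be the Fourier coefficients of $G$. Define

$$W(x,y)=\int G(x,y,z)\,dz,\qquad\Gamma^0_b(x)=\int W(x,y)e_{-b}(y)\,dy=\sum_{j\in\mathbb Z}g_{(j,b,0,\dots,0)}e_j(x).$$

Fix $x,y$ and an integer $\rho\ge\rho_0$. The coefficients $g_{(j,b,0,\dots,0)}$ with $1\le j\le\rho<b\le2\rho$ are independent and have variance of order $\rho^{-m-2\alpha}$. Condition on all coefficients outside their orbits under permutation and negation. The differences $\Gamma_b^0(x)-\Gamma_b^0(y)$, $\rho<b\le2\rho$, are then independent Gaussians, each with variance at least

$$c\rho^{-m-2\alpha}\sum_{j=1}^\rho|e_j(x)-e_j(y)|^2\gtrsim\rho^{1-m-2\alpha}\min(1,\rho|x-y|)^2.$$

Each exceeds a fixed fraction of its standard deviation in modulus with probability at least $1/2$. So, with probability at least $1-e^{-c\rho}$,

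$$\sum_{\rho<b\le2\rho}|\Gamma_b^0(x)-\Gamma_b^0(y)|^2\gtrsim\rho^{2-m-2\alpha}\min(1,\rho|x-y|)^2.\tag{6}$$

*Step 2: coarse positions in $V_2$.* Let $\gamma=\min(1,\alpha+(m-2)/2)$, so that $\gamma>1/2$. Summing Lemma 5 over $\rho$, with Bernstein's inequality for trigonometric polynomials, gives

$$\|W(\cdot,x)-W(\cdot,y)\|_\infty\prec(|x-y|+1/n)^\gamma.$$

Conversely, $|x-y|^\gamma\prec\|W(\cdot,x)-W(\cdot,y)\|_\infty$ at all pairs of positions in $V_2$. This follows from (6), with $\rho=\rho_0$ if $\gamma=1$ and $\rho=\max(\rho_0,\lceil1/|x-y|\rceil)$ otherwise.

For $i\in V_1$ and $j\in V_2$, let $\hat W_{ij}$ be the average of $Y_{i,j,\boldsymbol\omega}$ over $\boldsymbol\omega\in V_3\times\dots\times V_m$. Hoeffding's inequality for $Z$ and McDiarmid's inequality for $\boldsymbol\xi$ give $\hat W_{ij}-W(\xi_i,\xi_j)\prec n^{-1/2}$. The gaps in $V_1$ are $O_\prec(1/n)$, so

$$\max_{i\in V_1}|\hat W_{ij}-\hat W_{ij'}|=\|W(\cdot,\xi_j)-W(\cdot,\xi_{j'})\|_\infty+O_\prec(n^{-1/2}).$$

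Call $j,j'$ *close* if the left side is at most $n^{-1/2}(\log n)^C$, with $C$ large. Put $B=\lceil n^{1-1/(2\gamma)}\rceil$. For some $L\prec1$, the true cyclic ranking has two properties:

- vertices within $B$ ranks of each other are close;
- close vertices are within $LB$ ranks of each other.

Choose any ranking with these properties. By Lemma 6 it agrees with the true one to within $2L^2B\prec\sqrt n$, up to rotation and reflection. Dividing the ranks by $n$ gives $\tilde\xi_j$ with $\tilde\xi_j-T\xi_j\prec n^{-1/2}$ for a rigid motion $T$.

*Step 3: features.* For $\rho_0<b\le2\rho_0$, set

$$\hat\Gamma_{i,b}=\frac1n\sum_{j\in V_2}e_{-b}(\tilde\xi_j)\hat W_{ij}.$$

A rigid motion of $\tilde\xi$ changes these vectors by a real-linear isometry, so we may take $T$ to be the identity. Then $e_{-b}(\tilde\xi_j)=e_{-b}(\xi_j)+O_\prec(n^{-1/2})$, and we bound the contributions of the two summands separately.

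By Hoeffding's inequality, the noise contributes $O_\prec(n^{-(m-1)/2})$ to $\hat\Gamma_i$. The piece $G_\rho$ contributes a trigonometric polynomial in $\xi_i$ of degree at most $\rho$. By Lemma 5, applied with $m-1$ and with $m-2$ averaged variables, its supremum is

$$O_\prec\Big(\rho^{-\alpha}\min(\rho,n)^{-(m-1)/2}\sqrt{\log2\rho}\Big).$$

Let $\Gamma$ be the sum of these polynomials over $\rho\le n$. Since $m\ge3$, each has $C^{\alpha+1}$ norm $O_\prec(1)$. The remaining ones sum to $O_\prec(n^{-(m-1)/2})$. This proves the first and third bounds in (ii).

On a grid of mesh $1/n$, McDiarmid's inequality gives $\Gamma-\Gamma^0\prec n^{-1/2}$. Together with (6) and the Lipschitz bound on $\Gamma$, this proves the second bound in (ii) when $|x-y|\ge n^{-1/4}$. Over shorter distances the derivative of $\Gamma$ varies by at most $n^{-c}$, so the bound extends to all pairs.

Finally, call $i,i'\in V_1$ close if $|\hat\Gamma_i-\hat\Gamma_{i'}|\le(\log n)^C/n$. By (ii), the ranking argument of Step 2 applies with $B=1$. This proves (i). □

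### 4.2 Proof of Lemma 2

Let $\theta_\sigma(z)=\sum_{j\in\mathbb Z}e^{-\pi(z+j)^2/\sigma^2}$, whose Fourier coefficients are $\sigma e^{-\pi\sigma^2q^2}$. The gamma integral for $\lambda_q$ gives

$$C(z)=\int_0^\infty\prod_{j=1}^m\theta_\sigma(z_j)\,\mu(d\sigma),\qquad\mu(d\sigma)=c\,\sigma^{2\alpha-1}e^{-\pi\sigma^2}d\sigma.$$

For $\sigma\le1$ we have $|\theta_\sigma^{(j)}(z)|\lesssim\sigma^{-j}e^{-|z|^2/\sigma^2}$. For $\sigma>1$, the function $\theta_\sigma$ and its derivatives are $O(\sigma)$. The upper bounds at $\sigma=1$ therefore persist up to a power of $\sigma$, which is $\mu$-integrable. So we treat only $\sigma\le1$.

Put $y=k\sigma$, so that $k^{2\alpha}\mu(d\sigma)\lesssim y^{2\alpha}\,dy/y$. Write

$$\beta=\beta(y)=y^{-\kappa}+\eta/y,\qquad\langle\phi,\phi'\rangle_\sigma=\iint\theta_\sigma(z-z')\,d\phi(z)\,d\phi'(z').$$

Let $\partial_u$ denote the derivative in $x$ in direction $u$. By convexity, bounds on $\partial_u$ at regular sequences can be integrated from $x$ to $x'$.

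*Step 1: the function $R_x$.* We have

$$R_x(z)=\frac{k^{2\alpha}}{m!}\int\theta_\sigma(z)A_x(\sigma)^{m-1}\mu(d\sigma),\qquad A_x(\sigma)=\operatorname*{avg}_a\langle\psi_a^x,\psi_a^x\rangle_\sigma\ge0.$$

When differentiating the $a$-th term of $A_x$, we may replace $u$ by $u-u_a$. For $y\ge1$, applying Lemma 7(a) to each undifferentiated filter gives $A_x\prec\beta^2$ and $\partial_uA_x\prec d_1(u)\beta/y$. For $y\le1$, we have directly $A_x\lesssim1$ and $|\partial_uA_x|\lesssim d_1(u)/y$.

For $z\in[1/(2k),5/k]$ we have $|\theta_\sigma^{(j)}(z)|\lesssim k^jy^{-j}e^{-c/y^2}$. Hence the first bound of Lemma 7(c) gives, for $0\le j\le2$,

$$R_x^{(j)}(z)\prec k^j,\qquad R_{x'}^{(j)}(z)-R_x^{(j)}(z)\prec k^jd_1(u).\tag{7}$$

The heat kernel $\theta_\sigma$ decreases on $[0,1/2]$, so every $\sigma$ contributes nonnegatively to $-R'_{x^\circ}(z)$. For $1\le y\le2$ we have $-\theta_\sigma'(z)\gtrsim k$. In the same range $A_{x^\circ}(\sigma)$ is a Riemann sum converging uniformly to

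$$\iint\Psi(a)\Psi(a')e^{-\pi(a-a')^2/y^2}\,da\,da'>0,$$

where $\Psi\ne0$ is the $\kappa$-th difference of the triangular density. Thus $-R'_{x^\circ}(z)\gtrsim k$. With (7), this proves the bounds on $c_{s,t}$.

*Step 2: the main term.* For $\ell\le t\le4\ell$, the gaps $x_{p+t}-x_p$ and $x'_{p+t}-x'_p$ both equal $t/n+O_\prec(\eta/k)$. Also $d_1(x-x^\circ)\prec\eta$. By (7),

$$\begin{aligned}&R_{x'}(x'_{p+t}-x'_p)-R_x(x_{p+t}-x_p)\\&\quad=\big(R'_{x^\circ}(t/n)+O_\prec(k\eta)\big)(u_{p+t}-u_p)+(R_{x'}-R_x)(t/n)+O_\prec(\eta\,d_1(u)).\end{aligned}$$

Multiply by $c_{s,t}$ and sum over $t$. We obtain $(\mathcal L_su)_p$, a term independent of $p$, and an error of norm $O_\prec(\eta\,d_\bullet(u))$.

*Step 3: the other terms.* Put $\phi_1=\delta_{x_p}$, $\phi_1'=\delta_{x_{p+t}}$, and $\phi_j=\phi_j'=\psi^x_{a_j}$ for $j\ge2$. Then

$$\Sigma_{p,s}(x)=\sum_tc_{s,t}\operatorname*{avg}_{\boldsymbol a}\chi(p,\boldsymbol a)\frac{k^{2\alpha}}{m!}\sum_{\pi\in S_m}\int\prod_{j=1}^m\langle\phi_j,\phi'_{\pi j}\rangle_\sigma\,\mu(d\sigma).$$

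The identity permutation, with $\chi$ replaced by one, gives the term treated in Step 2. What remains is the identity with weight $\chi-1$, and the other permutations with weight $\chi$. It suffices to show that $\partial_u$ of this remainder is $O_\prec(d_\infty/k)$, where $d_\infty=d_\infty(u)$.

First let $y\ge1$. Consider a factor containing $j\in\{0,1,2\}$ filters, with base points $x_a,x_{a'}$ at distance $\Delta$. By Lemma 7(a) it is $O_\prec(\beta^je^{-c\Delta^2/\sigma^2})$. Differentiating it replaces $\theta_\sigma$ by $\theta_\sigma'$ and inserts

$$u_i-u_{i'}=(u_i-u_a)+(u_a-u_{a'})+(u_{a'}-u_{i'}).$$

Each outer bracket is zero for a point mass, and for a filter it replaces one $\beta$ by $d_\infty/y$. The middle bracket is a constant of size $O(d_\infty(\Delta+1/k))$. It multiplies the bound by $d_\infty$, after decreasing $c$. Since $\beta\le2/y$, the derivative of the whole product is

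$$O_\prec(d_\infty\,\beta^{2m-3}/y)$$

times the Gaussian factors.

If $\pi$ is not the identity, some factor pairs two different modes, and averaging its Gaussian factor over $\boldsymbol a$ gives $O(\sigma)=O(y/k)$. For the identity, $\chi-1$ vanishes outside a fraction $O(1/k)$ of the indices $\boldsymbol a$. The total contribution is therefore

$$\prec\frac{d_\infty}k\int_1^ky^{2\alpha}\beta^{2m-3}\,\frac{dy}y\prec\frac{d_\infty}k,$$

by Lemma 7(c).

Now let $y\le1$. Each factor is $O(1)$ and has derivative $O(d_\infty/y)$. For the identity, the first factor supplies $e^{-c/y^2}$, and the support of $\chi-1$ supplies $1/k$. For any other permutation, $\chi$ keeps the supports in some factor at distance at least $c\Delta\ge c'/k$. Averaging that factor supplies $e^{-c/y^2}/k$. In both cases the integral is $O(d_\infty/k)$. □

### 4.3 Proof of Lemma 3

Condition on $\boldsymbol\xi$ and label $V_1$ by true rank. A union bound covers the $2n$ choices of origin and orientation, since the law of $G$ is invariant under rigid motions.

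Let $\mathcal V$ be the set of permutations that move each rank by at most the bound in Lemma 1(i). Then $\log|\mathcal V|\prec n$. All bounds below hold simultaneously over $\mathcal V$, so they apply to the data-dependent $v$.

Let $g$ take values in $[-1,1]$ and be supported on an interval of $O(\vartheta^2n)$ ranks, where $k^{-1/2}\le\vartheta\le1$. Write

$$Q^v:=\frac1n\sum_pg_pS_{p,s}=\langle F^vY,M^vF^vY\rangle,$$

where

$$(F^vY)_{v(p),\boldsymbol a}=X_{p,\boldsymbol a},\qquad(M^vU)_{v(p),\boldsymbol a}=g_p\,\chi(p,\boldsymbol a)\sum_tc_{s,t}U_{v(p+t),\boldsymbol a}.$$

Every product in (3) involves two different hyperedges. The noise therefore does not contribute to $\mathbb EQ^v$, and $Q^v-\mathbb EQ^v=n^{-1}\sum_pg_pD_{p,s}$. We prove two claims.

**(A)** Over any $e^N$ choices of $(v,g,s)$, with $N\ge1$, we have $Q^v-\mathbb EQ^v\prec\sqrt N\vartheta\nu+N\nu^2$.

**(B)** For $g=g^I$, $\vartheta=\sqrt{|I|/n}$ and all $v\in\mathcal V$, we have $(Q^v-Q^{\rm id})-\mathbb E(Q^v-Q^{\rm id})\prec\Lambda\vartheta\nu$.

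Claim (A), over all $v$ and all sign vectors $g$, gives the first bound in (4), because $n\nu^2\lesssim1$. Claim (A) at $v={\rm id}$, together with (B), gives the second.

*Step 1: the operators.* For each $\boldsymbol a$, the matrix $M=M^v$ has entries $O(1/\ell)$, bandwidth $O(\ell)$, and $O(\vartheta^2n)$ nonzero rows and columns. Hence $M$ and its transpose satisfy

$$\|MU\|_2\lesssim\min(\|U\|_2,\vartheta\|U\|_\infty),\qquad\|MU\|_1\lesssim\vartheta^2\|U\|_\infty.\tag{8}$$

When $g=g^I$, all the weights are Lipschitz on the scale $\ell$. So $M^v-M^{\rm id}$ satisfies (8) with an extra factor $O_\prec(\eta^2)$. Likewise, on arrays with either the $2$-norm or the $\infty$-norm,

$$\|F^v\|\lesssim k^\alpha,\qquad\|F^v-F^{\rm id}\|\prec k^\alpha\eta^2.\tag{9}$$

Split $G$ into $O(\log n)$ independent pieces. These are the $G_\rho$ with $\rho\le k$, assigned the parameter $y=k/\rho$, and the sum of all remaining $G_\rho$, assigned $y=1$. Say that a map $F$ has *size* $\epsilon$ on a piece $H$ if

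- $\|FH\|_\infty\prec\epsilon$, and
- the covariance operator of $FH$ has norm $O_\prec(\epsilon^2\nu^2y^m)$.

The maps $F^v$ and $F^v-F^{\rm id}$ have respective sizes

$$\epsilon_0(y)=y^\alpha\beta^{m-1},\qquad\epsilon_1(y)=\eta^2y^{\alpha-1}\beta^{m-2}.$$

For $\rho\le k$, this follows by applying Lemmas 4(b) and 7(b) one mode at a time. Here we use that $\|G_\rho\|_\infty\prec\rho^{-\alpha}$, and that the covariance of $G_\rho$ has norm $O(\rho^{-2\alpha-m})$.

For the last piece it follows from (9). That piece has supremum $O_\prec(k^{-\alpha})$. By Lemma 4(b), its sampled covariance has norm

$$\prec\sum_{\rho>k}\rho^{-2\alpha-m}(1+\rho/n)^m\lesssim k^{-2\alpha-m}.$$

The supremum bounds depend only on the norms $\|G_\rho\|_\infty$, so they hold for all $v$ at once.

*Step 2: signal terms.* Let $H,H'$ be pieces with parameters $y,y'$. Consider $e^N$ triples $(F,M,F')$, where $M$ satisfies (8) and $F,F'$ have sizes $\epsilon,\epsilon'$ on $H,H'$. We claim that

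$$\langle FH,MF'H'\rangle-\mathbb E\langle FH,MF'H'\rangle\prec\sqrt N\,\vartheta\nu\,\epsilon\epsilon'\min(y,y')^{m/2}.\tag{10}$$

If the pieces differ, condition on the one with the larger parameter. The form is then Gaussian, with standard deviation $O_\prec(\vartheta\nu\epsilon\epsilon'\min(y,y')^{m/2})$ by (8). A union bound gives (10).

If $H=H'$, the form is quadratic in a standard Gaussian vector. Its matrix has operator norm $O_\prec(\epsilon\epsilon'\nu^2y^m)$. Its Frobenius norm is $O_\prec(\epsilon\nu y^{m/2}\cdot\vartheta\epsilon')$, because $\mathbb E\|MF'H\|_2^2\prec\vartheta^2\epsilon'^2$. Lemma 8 bounds the deviation by

$$O_\prec\big(\epsilon\epsilon'(\sqrt N\vartheta\nu y^{m/2}+N\nu^2y^m)\big).$$

By (8), the deviation is also $O_\prec(\epsilon\epsilon'\vartheta^2)$. Since $\min(N\nu^2y^m,\vartheta^2)\le\sqrt N\vartheta\nu y^{m/2}$, we again obtain (10).

Lemma 7(c) says that $y^{(m-1)/2}\epsilon_0(y)\lesssim1$ and $y^{1/2}\epsilon_1(y)\lesssim\Lambda/\sqrt n$. The first bound and (10) give the signal part of (A).

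For (B), expand $Q^v-Q^{\rm id}$ into three terms, each containing one difference $F^v-F^{\rm id}$ or $M^v-M^{\rm id}$. We have $\min(y,y')^{m/2}\le y^{1/2}y'^{(m-1)/2}$ and $\eta^2\le\Lambda/\sqrt n$. So each term gains a factor $\Lambda/\sqrt n$, and $N\prec n$ gives the signal part of (B).

*Step 3: noise terms.* Condition also on $G$. Regard $F^v$ as a map from the independent entries of $Z$, with the Euclidean norm. By (9) and (2) its norm is $O(\nu)$, and that of $F^v-F^{\rm id}$ is $O_\prec(\eta^2\nu)$. We also have $\|F^vG\|_\infty\prec1$ and $\|(F^v-F^{\rm id})G\|_\infty\prec\Lambda/\sqrt n$. Hoeffding's inequality and (8) now give (A) and (B) for the terms linear in $Z$.

The term quadratic in $Z$ has coefficients $O(\nu^2\ell^{-m})$. Its matrix has $O(\vartheta^2n^m)$ nonzero rows, and each row or column has $O(\ell^m)$ nonzero entries. Its operator norm is therefore $O(\nu^2)$ and its Frobenius norm is $O(\vartheta\nu)$. Symmetry of $Z$ changes these by constant factors, and Lemma 8 gives (A).

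For (B) the coefficients gain a factor $O_\prec(\eta^2)$. The deviation is then

$$\prec\eta^2(\sqrt n\,\vartheta\nu+n\nu^2)=\frac k{\sqrt n}\vartheta\nu+k\nu^2\le\Lambda\vartheta\nu,$$

because $k\nu\le k^{-1/2}\le\vartheta$. □

### 4.4 Proof of Theorem 2.1

We first treat $V_1$. For $\alpha>m(m-1)/2$ the claim follows from regularity of $x^*$. Otherwise let $u=\hat x-x^*$, write $d_\bullet=d_\bullet(u)$, and let $\operatorname{osc}u=\max u-\min u$. Regularity gives $d_\infty\prec\eta$.

Both sequences satisfy (4), so $\Sigma(\hat x)-\Sigma(x^*)$ obeys the same bounds. The sequence $\mathcal L_su$ has mean zero. Taking $I=\mathbb Z_n$ therefore gives $b_s\prec\Lambda\nu+\|E_{\cdot,s}\|_1$ in Lemma 2.

For $0\le t\le\ell$ we have the identity

$$k(u_{p+t}-u_p)=(\mathcal L_{\ell+t}u)_p-(\mathcal L_\ell u)_{p+t}.$$

Apply it to $u$, using the first bound in (4). Apply it also to $w*u$, using the second bound with $|I|=\ell$, for which $g^I$ is a translate of $\ell w$. We obtain

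$$d_1\prec\sqrt n\,\nu+\eta d_1+d_\infty/k,\qquad d_\infty(w*u)\prec\Lambda\sqrt k\,\nu+(\eta+1/k)d_\infty.\tag{11}$$

For $I=[p_1,p_2)$, telescoping gives

$$\frac1n\sum_pg^I_p(\mathcal L_\ell u)_p=\frac{2\ell+1}\ell(u_{p_2}-u_{p_1})+O(d_\infty/k).$$

Hence

$$\operatorname{osc}u\prec\Lambda\nu+\eta d_1+d_\infty/k.\tag{12}$$

Both $\eta$ and $1/k$ are polynomially small in $n$, so terms carrying these factors can be absorbed on the left of an inequality.

*Case $\alpha\le1$.* By (11), $d_1\prec\sqrt n\,\nu+\eta/k$. Since $\Lambda\lesssim\sqrt k$, (12) gives

$$\operatorname{osc}u\prec k^{-(m-1)/2}+\eta/k.$$

The right side is $O(1/k)$, and it is polynomially smaller if $m\ge4$.

*Case $\alpha>1$.* Put $d_0=k^{-\alpha}+kn^{-(m-1)/2}$. We first show that

$$d_\infty(u)\prec d_\infty(w*u)+d_0.\tag{13}$$

Fix a window of $O(\ell)$ ranks around $p_0$. By Lemma 1(ii), the projection of $\Gamma$ on its tangent at $x^*_{p_0}$ is invertible on an arc of length $(\log n)^{-C}$. The inverse has $C^{\alpha+1}$ norm $O_\prec(1)$. Compose it with the same projection of $\tilde\Gamma$. By (5), on the window, $x^*_p$ equals this composition evaluated at $\hat x_p$, up to $O_\prec(n^{-(m-1)/2})$. Taylor's theorem then gives a polynomial $P$ of degree at most $\alpha+1$ with

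$$u_p=P(\hat x_p)+O_\prec(d_0/k).$$

Let $K$ be the maximum of $|P'|$ over the arc spanned by the window. Replacing $\hat x_p$ by $\hat x_{p_0}+(p-p_0)/n$ costs $O_\prec(K\eta/k)$.

On polynomials of bounded degree in $(p-p_0)/\ell$, convolution with $w$ is unitriangular with bounded entries. It therefore has a bounded inverse, and it preserves constants. Equivalence of norms on polynomials modulo constants gives

$$K\lesssim d_\infty(w*u)+O_\prec(d_0+K\eta).$$

Absorbing $K\eta$ proves (13).

By (11) and (13), $d_\infty\prec\Lambda\sqrt k\,\nu+d_0$. Insert this in (12), using $d_1\le d_\infty$ and (2):

$$\operatorname{osc}u\prec\Lambda^2\nu+k^{-\alpha}\big(\eta+k^{-1}+k^{(3-m)/2}+\sqrt n\,\nu\big).$$

The bracket is bounded. If $\alpha\ge m/2$, then $\Lambda\asymp1$ and the right side is $O(\nu)$. If $\alpha<m/2$, then

$$\Lambda^2\nu\asymp k^{-\alpha-(m/2-\alpha)(1-2/m)},$$

so the right side is $O(k^{-\alpha})$. It is polynomially smaller if also $m\ge4$.

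To treat all vertices, repeat the construction with boundedly many choices of $V_1$ that cover the vertex set and share $\lfloor n/2\rfloor$ vertices. Align the outputs on the shared vertices by rigid motions, minimizing the maximum discrepancy. The shared positions are $o(1)$-dense with high probability, so the error grows by at most a constant factor. □

### 4.5 Proof of Theorem 3.1

Let $G^k$ be the part of $G$ with $|q|_\infty\le k$. Work on the event of Theorem 2.1, and compose $G$ with the rigid motion found there. Lemma 4(c), applied in each mode, shows that the empirical and $L^2$ norms are equivalent on the regression space. Hence

$$\|\hat G-G^k\|_2\lesssim\|(G-G^k)(x^*)\|_2+\|G^k(x^*)-G^k(\hat x)\|_2+\|PZ\|_2.$$

The norms on the right are empirical, and $P$ is the least squares projection.

The square of the first term is at most a constant times the average of $(G-G^k)^2$ over all tuples of distinct vertices of $V_1$. That average, like $\|G-G^k\|_2^2$, has expectation $O(k^{-2\alpha})$.

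By Lemma 5 and Bernstein's inequality, $\|\nabla G^k\|_\infty\prec k^{(1-\alpha)_+}$. The second term is therefore $O_\prec(\varepsilon_nk^{(1-\alpha)_+})=O_\prec(\sqrt{r_n})$. It is $o(\sqrt{r_n})$ if $m\ge4$ and $\alpha<m/2$.

The projection $P$ has rank $O(k^m)$ and takes at most $e^{Cn\log n}$ values. By Lemma 8, with high probability,

$$\|PZ\|_2^2\lesssim\frac{k^m+n\log n}{n^m}\lesssim r_n.$$

Symmetrizing and clipping do not increase the error, and the loss is at most one on the exceptional event. This proves the bounds in expectation.

Lemma 5 also gives $\|G-G^k\|_\infty\prec k^{-\alpha}$, so the loss is $O_\prec(r_n)$. Let $p_n(f)$ be the conditional probability, given $f$, that this bound fails. Then $\mathbb E\sum_nn^mp_n(f)<\infty$. So $p_n(f)=o(n^{-m})$ for almost every $f$, which proves the last claim. □

### 4.6 Proof of Theorem 3.2

Here there are $n$ vertices, and $P_f$ is the law of the hypergraph. If $f'$ takes values in $[1/6,5/6]$, revealing the positions shows that

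$$\mathrm{KL}(P_f\|P_{f'})\lesssim n^m\|f-f'\|_2^2.\tag{14}$$

*Case $\alpha\ge m/2$.* Let $t=c_0\min(\nu,n^{-1/2})$ with $c_0$ small, so that $t^2\asymp r_n$. Let $\varphi$ be the inverse of $x\mapsto x+t\sin(2\pi x)/(2\pi)$, and put $Uh=h\circ\varphi$. Sampling from $Uf$ amounts to sampling from $f$ with latent density $1+t\cos2\pi x$. Therefore

$$\mathrm{KL}(P_{Uf}\|P_f)\lesssim nt^2,\qquad\int Uf-\int f=mt\int f(x)\cos(2\pi x_1)\,dx+O(t^2).\tag{15}$$

Perturbing the latent distribution is a known device for lower bounds [Klopp et al., 2017, Klopp and Noskov, 2025]. Take $f=\frac12+c\sum_j\cos2\pi x_j$ and $t=c_0n^{-1/2}$ in (15). The two-point method then gives the minimax bound $c/n$ quoted in Remark 2.

For the average risk, we must replace $UG$ by a nearby field whose law is close to that of $G$. The Cameron–Martin space $\mathbb H$ of $G$ consists of the real symmetric functions $h=\sum_qh_qe_q$ with $\sum_q|h_q|^2/\lambda_q<\infty$. On $\mathbb H$,

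$$\|U\|,\ \|U^{-1}\|\le1+Ct.$$

For integer Sobolev orders this follows from the chain rule. Interpolation between weighted $\ell^2$ spaces extends it to the order $\alpha+m/2$. So the polar decomposition is $U=(I+B)O$, with $O$ orthogonal, $B$ self-adjoint and $\|B\|\le Ct$.

Write $G=\sum_j\zeta_jh_j$ in an orthonormal basis of $\mathbb H$, with independent standard Gaussians $\zeta_j$. Let $P$ project on the frequencies $|q|_\infty\le k$, and define

$$G'=\sum_j\zeta_j(I+PB)Oh_j.$$

Relative to $\mathbb H$, the covariance of $G'$ is $(I+PB)(I+BP)$. It differs from $I$ by an operator of rank $O(k^m)$ and norm $O(t)$. The Gaussian relative entropy formula and Pinsker's inequality give

$$\mathrm{TV}(\text{law of }G',\text{law of }G)\lesssim tk^{m/2}\le c_0.\tag{16}$$

The covariance of $UG-G'$ is $(I-P)B^2(I-P)\preceq Ct^2(I-P)$. A centered Gaussian vector with a larger covariance is the sum of one with the smaller covariance and an independent centered term. Jensen's inequality therefore gives

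$$\mathbb E\|UG-G'\|_2^2\lesssim t^2k^{-2\alpha},\qquad\mathbb E\|UG-G'\|_\infty\lesssim t.$$

Hence there are constants $c_1,C_1,p_0>0$, independent of $c_0$, such that with probability at least $p_0$,

$$\|G\|_\infty\le\tfrac14,\quad\Big|\int G\cos(2\pi x_1)\Big|\ge c_1,\quad\|UG-G'\|_\infty\le\tfrac1{12},\quad\|UG-G'\|_2\le C_1tk^{-\alpha}.$$

On this event put $f=\frac12+G$ and $f'=\frac12+G'$. By (14), (15) and (2), for small $c_0$,

$$\mathrm{TV}(P_f,P_{f'})\le\tfrac12,\qquad\Big|\int f-\int f'\Big|\ge2c_1t.$$

Let $e(f)=P_f(|\int\hat f-\int f|\ge c_1t)$ if $f$ is a hypergraphon, and $e(f)=0$ otherwise. On the event above, $e(f)+e(f')\ge1/2$. By (16),

$$2\,\mathbb E_{\Pi_0}e(f)+Cc_0\ge p_0/2.$$

For small $c_0$ this gives $\mathbb E_\Pi e(f)\ge p_0/8$. Since $\delta(\hat f,f)\ge|\int\hat f-\int f|$, the risk is at least $ct^2$.

*Case $\alpha<m/2$.* Let $\rho=Ak$ with $A$ a large constant, and let $\epsilon=c_2\rho^{-\alpha}$ with $c_2$ small. Split $G=G^<+G^>$ at frequency $\rho$. Choose $\alpha'\in(\alpha/m,\min(\alpha,1))$, and put $K=\lceil\epsilon^{-\max(2,1/\alpha')}\rceil$. Then $K\log K=o(\rho^m)$.

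Let $\mathcal H$ be the class of $\alpha'$-Hölder hypergraphons with constant $L$. For a large $L$ independent of $A$, the event

$$\mathcal K=\{f\in\mathcal H,\ \|G\|_\infty\le\tfrac14,\ \|G^>\|_\infty\le\tfrac1{12},\ \|G^>\|_2^2\le L\rho^{-2\alpha}\}$$

has $\Pi_0$-probability at least some $p_1>0$.

We claim that each set $\{f\in\mathcal H:\delta(\hat f,f)\le\epsilon\}$ is covered by $K^K$ balls of radius $C\epsilon$ in $L^2$. Fix a member $f_1$. For any member $f$ there is $\tau$ with $\|f-f_1\circ\tau\|_2\le3\epsilon$. Replace $f$ and $f_1$ by their block averages $\bar f$ and $\bar f_1$ on $K$ equal intervals, at cost $O(\epsilon)$.

Pick an independent uniform point in each interval $a$, and let $z(a)$ be the interval containing its image under $\tau$. Cells with a repeated index have total mass at most $m^2/K$, so

$$\mathbb E\|\bar f-\bar f_1\circ z\|_2^2\le\|\bar f-\bar f_1\circ\tau\|_2^2+m^2/K\lesssim\epsilon^2.$$

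Thus $f$ is within $C\epsilon$ of $\bar f_1\circ z$ for one of the $K^K$ maps $z\colon[K]\to[K]$. This proves the claim.

Draw $G$ conditionally on $\mathcal K$. Let $\mathbb P$ be the joint law of $G$ and data generated from $f$. Let $\mathbb Q$ be the joint law when the data are generated from $\frac12+G^<$ instead.

Under $\Pi_0$, the field $G^>$ is independent of $G^<$. It has at least $c\rho^m$ independent orthonormal coordinates with variance of order $\rho^{-2\alpha-m}$. For small $c_2$, every $L^2$ ball of radius $C\epsilon$ therefore has probability at most $e^{-c\rho^m}$. With the covering,

$$\mathbb Q(\delta(\hat f,f)\le\epsilon)\le p_1^{-1}K^Ke^{-c\rho^m}\le e^{-c\rho^m/2}.$$

By (14), $\mathrm{KL}(\mathbb P\|\mathbb Q)\lesssim n^m\rho^{-2\alpha}\asymp A^{-2\alpha-m}\rho^m$. Any event $\mathcal E$ satisfies

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}.$$

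For large $A$ we obtain $\mathbb P(\delta(\hat f,f)\le\epsilon)\le1/2$. The risk is at least $p_1\epsilon^2/2\asymp r_n$. □

## 5 Technical lemmas

**Lemma 4** (Regular designs).

(a) With high probability, the sorted positions of each $V_j$, extended periodically, form a regular sequence.

(b) If $x$ is regular and $h$ is a trigonometric polynomial of degree at most $\rho$, then $\operatorname{avg}_p|h(x_p)|^2\prec(1+\rho/n)\|h\|_2^2$.

(c) If also $\rho\le k$, the average of $|h(x_p)|^2$ over the $p\in[n]$ in one residue class modulo $m$ is $(1+o(1))\|h\|_2^2$.

*Proof.* (a) The spacings are independent exponentials divided by their sum. Apply Bernstein's tail bound to their partial sums.

(b) An arc $J$ of length $1/n$ contains $O_\prec(1)$ points. Sum the inequality

$$\sup_J|h|^2\le\frac1{|J|}\int_J|h|^2+2\int_J|hh'|\tag{17}$$

over a partition into such arcs, and use $\|h'\|_2\lesssim\rho\|h\|_2$.

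(c) Cut $[n]$ into runs of order $\sqrt\ell$ indices. Their first points cut $\mathbb T$ into arcs of length $(1+o(1))(\text{run length})/n=o(1/k)$. Each point lies within $O_\prec(1/n)$ of the arc of its run. The average is thus a Riemann sum for $\|h\|_2^2$, with error $o(1)\|h\|_2^2+o(1/k)\int|hh'|$. □

**Lemma 5** (Dyadic pieces). Condition on regular designs. Integrate $j<m$ of the variables of $G_\rho$, each against Lebesgue measure or the empirical measure of some $V_i$. Each measure may carry a weight bounded by one that does not depend on $G$. Simultaneously in $\rho$, the resulting function has supremum

$$O_\prec\big(\rho^{-\alpha}\min(\rho,n)^{-j/2}\sqrt{\log2\rho}\big).$$

The same holds if $G_\rho$ is truncated at a fixed frequency.

*Proof.* On polynomials of degree at most $\rho$ with the $L^2$ norm, point evaluation has squared norm $O(\rho)$. Each integration has squared norm $O_\prec(1+\rho/n)$, by Lemma 4(b). Each value of the function therefore has variance $O_\prec(\rho^{-2\alpha-m}\rho^{m-j}(1+\rho/n)^j)$. The supremum is at most twice the maximum over a grid of $O(\rho^m)$ points. A union bound over the grid and over $\rho$ completes the proof. □

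**Lemma 6** (Rigidity of cyclic orders). Let $L,B\ge1$ be integers with $8L^2B<n$. Suppose that a permutation $\pi$ of $\mathbb Z_n$ and its inverse both send pairs within distance $B$ to pairs within distance $LB$. Then $|\pi(p)-(\pm p+c)|\le2L^2B$ for all $p$, for some sign and some $c$.

*Proof.* Lift $\pi$ and its inverse to maps $\mathbb Z\to\mathbb Z$ with steps at most $LB$. Since $2LB<n/2$, both lifts send pairs within $B$ to pairs within $LB$, and hence pairs within $d$ to pairs within $L(d+B)$. Their composition has steps at most $2L^2B$ and congruent to $1$ modulo $n$, so it is a translation. Thus the lift $\tilde\pi$ is a bijection and, after a reflection, $\tilde\pi(p+n)=\tilde\pi(p)+n$.

Suppose $p<p'$ and $\tilde\pi(p')<\tilde\pi(p)$. Let $p''>p'$ be the first index with $\tilde\pi(p'')>\tilde\pi(p)$. Then $\tilde\pi(p'')-\tilde\pi(p)\le LB$, so $p'-p<p''-p\le2L^2B$.

The quantity

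$$\#\{p'>p:\tilde\pi(p')\le z\}-\#\{p'\le p:\tilde\pi(p')>z\}$$

increases by one with $z$ and decreases by one with $p$. It therefore equals $z-p-c$ for a constant $c$. At $z=\tilde\pi(p)$, both counts are at most $2L^2B$. □

**Lemma 7** (Filter bounds). Let $x$ be regular and $\beta(y)=y^{-\kappa}+\eta/y$.

(a) For smooth $h$ we have $\int h\,d\psi_a^x=\int h^{(\kappa)}d\mu_1+\int h'\,d\mu_2$. The signed measures $\mu_1,\mu_2$ are supported within $O(1/k)$ of $x_a$, and have total variations $O(k^{-\kappa})$ and $O_\prec(\eta/k)$.

(b) On trigonometric polynomials of degree at most $\rho\le k$, the map $h\mapsto(\int h\,d\psi_a^x)_a$ has norm $O_\prec(\beta(k/\rho))$, for both the $2$-norms and the $\infty$-norms. Moving each $x_p$ by $O_\prec(1/n)$ changes the map by $O_\prec(\rho/n)$ in these norms.

(c) If $\alpha\le m(m-1)/2$ and $1\le y\le k$, then

$$y^{2\alpha}\beta^{2m-3}\lesssim1,\qquad y^{\alpha+(m-1)/2}\beta^{m-1}\lesssim1,\qquad\eta^2y^{\alpha-1/2}\beta^{m-2}\lesssim\Lambda/\sqrt n.$$

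*Proof.* (a) On the support of $\psi$ we have $x_{a+t}=x_a+t/n+O_\prec(\eta/k)$. Replacing $x_{a+t}$ by $x_a+t/n$ produces the second integral. What remains is an average of $\kappa$-th differences with step $1/k$, which gives the first.

(b) For the $\infty$-norms, use (a) and Bernstein's inequality. For the $2$-norms, also apply (17) to the derivatives of $h$ on the arcs of radius $C/k$ about the $x_a$. Each point lies in $O(\ell)$ of these arcs. The perturbation changes the $a$-th value by $O_\prec(1/n)$ times the supremum of $|h'|$ on its arc, and is bounded in the same way.

(c) Up to constants, we may replace $\beta$ by each of its two summands in turn. For $y^{-\kappa}$, the claims follow from the choice of $\kappa$ and from $\Lambda/\sqrt n=\eta^2+n^{-1/2}$. For $\eta/y$, each expression is a constant times a power of $y$, so it suffices to check the endpoints. The case $y=1$ is immediate.

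At $y=k$, (2) gives $k^\alpha\asymp\eta^{-m}$ and $\eta^{-1}\lesssim k^{(m-1)/2}$. Since $m\ge3$, the three expressions are of order

$$\eta^{-3}k^{3-2m}\lesssim k^{(3-m)/2}\le1,\qquad\eta^{-1}k^{-(m-1)/2}\lesssim1,\qquad k^{3/2-m}\le k^{-m/2}\lesssim n^{-1/2}.\qquad\square$$

**Lemma 8** (Hanson–Wright inequality; Rudelson and Vershynin [2013, Theorem 1.1]). Let $\zeta$ have independent centered entries, each standard Gaussian or bounded by one. There is a universal constant $C$ such that, for every matrix $A$ and every $N\ge1$, with probability at least $1-2e^{-N}$,

$$|\zeta^TA\zeta-\mathbb E\,\zeta^TA\zeta|\le C\big(\sqrt N\,\|A\|_F+N\|A\|_{\rm op}\big).$$
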